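\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\CeP}{\mathsf{C}_{=}\mathsf{P}}

\title{A Bounded-Memory Dichotomy for Unions of SPJ Queries\\ over Streams with Application Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous query can run indefinitely only if its memory does not grow with its input.
We determine when this is the case for all unions of select-project-join (SPJ) queries with order comparisons over integer streams and fixed static relations, both with and without duplicate elimination.
Tuples arrive in timestamp order, boundedly many share a timestamp, and a value or a counter takes one unit of memory.
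Self-joins, projected timestamps, and comparisons of timestamps with other attributes are allowed.
Every such query either runs in a constant number of units or needs $\Omega(n\log n)$ bits on $n$ tuples, and $\Omega(n)$ bits with randomization.
Deciding which case holds is $\CeP$-complete if duplicates are preserved and $\Pi_2^p$-complete if they are eliminated.
For satisfiable single queries of the restricted form studied by Schiff and \"Oz\c{c}ep, we give exact criteria that can be tested in polynomial time.
These also correct the earlier ones: we show that their duplicate preserving criterion is not necessary and that their duplicate eliminating criterion is not sufficient.
\end{abstract}

\section{Introduction}
A stream engine has finite storage, while its input never ends.
When a query is registered, the engine should therefore find out whether a synopsis of fixed size suffices to answer it, and construct that synopsis if so.
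Queries with such a synopsis are called bounded-memory computable (bm-computable).

Arasu and colleagues \cite{arasu} characterized bm-computability of select-project-join (SPJ) queries over streams without timestamps.
Schiff and \"Oz\c{c}ep \cite{so} added application time, which lets a query prescribe the order in which joined tuples arrive.
Their motivation is Ontology-Based Data Access (OBDA), where a high-level query is rewritten into a union of SPJ queries.
They state a necessary and sufficient criterion for duplicate preserving queries and a sufficient criterion for duplicate eliminating ones.
Both concern a single normalized query in which no stream is repeated and timestamps are neither projected nor compared with other attributes.
Rewritings, however, are unions and often repeat streams.
As noted in \cite{so}, a union can be bm-computable although its members are not.

We give necessary and sufficient criteria for arbitrary unions of SPJ queries in the same execution model, under both treatments of duplicates (Theorems~\ref{thm:bag} and~\ref{thm:set}).
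This covers comparisons between timestamps and other attributes, which \cite{so} leaves open.
If the criterion holds, we construct an evaluation algorithm.
If it fails, then in the worst case no deterministic algorithm beats storing the whole input by more than a constant factor.
For the single queries of \cite{so} we derive explicit conditions (Theorems~\ref{thm:plainbag} and~\ref{thm:plainset}).
They differ from the earlier conditions, and Examples~\ref{ex:bag} and~\ref{ex:set} show that they have to.
Finally, we determine the complexity of testing the criteria (Theorem~\ref{thm:complexity}).
All proofs are in the appendix.

\section{Preliminaries}
A \emph{fact} $S(a_1,\dots,a_r,\tau)$ is a tuple of a stream $S$, with integers $a_1,\dots,a_r$ and an integer timestamp $\tau\ge 0$.
All of these are its \emph{values}.
An \emph{instance} is a finite bag of facts, and $+$ denotes bag union.
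We fix $b\ge1$ and call an instance \emph{legal} if at most $b$ of its facts share any timestamp.

\begin{definition}\label{def:query}
A \emph{query} $Q$ is a finite union of \emph{branches}
\[
\Pi_L\bigl(\sigma_P(R_1\times\dots\times R_m\times S_1\times\dots\times S_l)\bigr),\qquad m\ge0,\ l\ge1.
\]
The $R_i$ are static relations, that is, fixed finite bags of integer tuples.
The $S_i$ are stream names and may repeat.
The selection $P$ is a conjunction of comparisons $<,\le,=,\ne$ between attributes and integer constants.
The list $L$ consists of attributes and constants and has the same length, possibly $0$, in all branches.
Timestamps may be used like any other attribute.
We write $k$ for the largest $l$ among the branches.
\end{definition}

A \emph{match} in an instance $D$ chooses a branch and a tuple occurrence for each of its factors such that $P$ holds.
Its \emph{output} is the value of $L$.
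If $Q$ is \emph{duplicate preserving} ($\Pi=\dot\pi$), then $Q(D)(\bar a)$ is the number of matches with output $\bar a$.
If $Q$ is \emph{duplicate eliminating} ($\Pi=\pi$), then $Q(D)(\bar a)$ is $1$ if there is such a match and $0$ otherwise.
We write $\bar a\in Q(D)$ for $Q(D)(\bar a)>0$.
A finite stream with a known last timestamp, as in \cite{so}, is expressed by an upper bound on its timestamp in $P$.

Let $\Gamma$ be the smallest interval of integers that contains $0$, the constants of $Q$, and the values in its static relations.
To have room between values, the criteria and proofs use facts over
\[
\DD=\Gamma\cup\{q\in\mathbb Q : q<\min\Gamma\text{ or }q>\max\Gamma\}.
\]
Two finite lists of facts and values of the same shape have the same \emph{type over} $C\supseteq\Gamma$ if they agree on all comparisons between their entries and between an entry and an element of $C$.
By default $C=\Gamma$.
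Whether given facts form a match with a given output depends only on their joint type.
Every list of $N$ values from $\DD$ has the type of a list of integers of absolute value $O(N)$.
Thus any finite construction over $\DD$ can be carried out on the integers.

\section{Execution Model}
The input is legal and arrives in \emph{batches}, one for each timestamp that occurs, in increasing order.
Put
\[
\Delta(D;F,\bar a)=Q(D+F)(\bar a)-Q(D)(\bar a).
\]
When a batch $B$ arrives after the history $D$, the algorithm has to append $\Delta(D;B,\bar a)$ copies of each $\bar a$ to a write-only output.
As in \cite{arasu,so}, an attribute value or a counter takes one \emph{unit} of memory.
Formally, a unit has $O(\log(n+M))$ bits after $n$ facts with values of absolute value at most $M$.
Constants may depend on $Q$ and $b$.

\begin{definition}
$Q$ is \emph{bm-computable} if a deterministic algorithm evaluates it on all legal inputs with a constant number of units.
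$Q$ \emph{needs linear memory} if, on legal inputs with at most $n$ facts and values of absolute value $O(n^2)$,
\begin{enumerate}[(i)]
\item every deterministic algorithm uses $\Omega(n\log n)$ bits in the worst case, and
\item every randomized algorithm that is correct on each input with probability at least $2/3$ uses $\Omega(n)$ bits in the worst case.
\end{enumerate}
\end{definition}

The bound in (i) is optimal, since the whole input fits into $O(n\log n)$ bits.

Our criteria describe the values that an algorithm cannot forget.
Let $V(D)$ consist of $\Gamma$ and the values of $D$, and let $t(D)$ be the maximum of $\max\Gamma$ and the timestamps of $D$.
A \emph{probe} $p=(F,\bar a)$ consists of a legal instance $F$ with at most $k$ facts and a tuple $\bar a$ of the output length.
It \emph{follows} $D$ if all timestamps of $F$ exceed $t(D)$.
The next definition adapts the memorable values of Benedikt, Ley, and Puppis \cite{blp}.

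\begin{definition}
Let $D$ be legal and $x\in V(D)\setminus\Gamma$.
A \emph{test for $x$ in $D$} is a probe $p$ following $D$ together with a value $x'\in\DD\setminus\{x\}$ such that
\begin{enumerate}[(i)]
\item the closed interval between $x$ and $x'$ contains no element of $V(D)$ and no value of $p$, except $x$, and
\item $\Delta(D;p)\ne\Delta(D;p')$, where $p'$ is $p$ with every occurrence of $x$ replaced by $x'$.
\end{enumerate}
The value $x$ is \emph{critical} in $D$ if it has a test.
\end{definition}

By (i), $p'$ is again a probe following $D$, and $p,p'$ have the same type over $V(D)\setminus\{x\}$.

\section{Preprocessing of Queries}
The general criteria need no preprocessing.
The explicit criteria use the following normal form.
For a single branch, write $X\le_P Y$ if a possibly empty chain of predicates $<$ and $=$ of $P$ leads from $X$ to $Y$.
An attribute $X$ is \emph{upper-bounded} if $X\le_P Y$ for a constant or static attribute $Y$, and \emph{lower-bounded} if $Y\le_P X$ for such a $Y$.
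A stream is \emph{finite} if its timestamp is upper-bounded and \emph{infinite} otherwise.
Attributes other than timestamps are \emph{data attributes}.

\begin{definition}
A query is \emph{plain} if
\begin{enumerate}
\item it has one branch, repeats no stream name, and uses only $<$ and $=$;
\item timestamps are not projected and are compared only with timestamps and constants;
\item the timestamps of different infinite streams are not equated; and
\item it has a match in some legal instance.
\end{enumerate}
\end{definition}

Every modified locally totally ordered (LTO) query of \cite{so} that is written without $\ne$ and can return an answer is plain.
We do not require the local total order.
For infinite streams $S,T$ with timestamps $I,J$, write $S\preceq T$ if $I\le_P J$.
This is a partial order.
A \emph{join} is a predicate of $P$ between data attributes of two different infinite streams.

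\begin{definition}
A \emph{solution} of a plain query is a match in a legal instance, viewed as an assignment $\nu$ of values to attributes.
Its \emph{fixed values} are the elements of $\Gamma$ and the values of its facts from finite streams.
An interval is \emph{exposed} in $\nu$ if it contains no fixed value.
The interval of a predicate $X<Y$ or $X=Y$ is $[\nu(X),\nu(Y)]$, and that of an attribute $X$ is $\{\nu(X)\}$.
A predicate or attribute is \emph{exposed} if its interval is.
\end{definition}

Exposure can be read off the query.
By Lemma~\ref{lem:expose} in the appendix, a join $X<Y$ or $X=Y$ is exposed in some solution iff no attribute $Z$ of a finite stream satisfies $X\le_P Z\le_P Y$ and, in addition, $X$ is not upper-bounded or $Y$ is not lower-bounded.

\section{Example Queries}
The first two examples are modified LTO queries on which the criteria of \cite{so} give the wrong verdict.

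\begin{example}\label{ex:bag}
Take streams $S(I)$, $T(J)$, $U(C,K)$ with timestamps $I,J,K$ and the query
\[
\dot\pi_C\bigl(\sigma_{K<J\,\wedge\,J<I\,\wedge\,0<C\,\wedge\,C<5}(S\times T\times U)\bigr).
\]
Its dependency graph is the path $S\to T\to U$.
The projected attribute is at distance two from the root, which violates condition C3 of \cite[Theorem~1]{so}.
Yet eight counters suffice.
For $c=1,\dots,4$, let $u_c$ count the $U$-facts with $C=c$, and let $v_c$ count the pairs of such a fact and a later $T$-fact.
On a batch, first emit $v_c$ copies of $c$ for each new $S$-fact, then add $u_c$ to $v_c$ for each new $T$-fact, and finally update $u_c$.
So the conditions of that theorem are not necessary.
\end{example}

\begin{example}\label{ex:set}
Take streams $S_i(A_i,I_i)$ with timestamps $I_i$ and the query
\[
\pi_{\emptyset}\bigl(\sigma_{I_1<I_2<I_3<I_4\,\wedge\,A_1<A_3\,\wedge\,A_2<A_4}(S_1\times S_2\times S_3\times S_4)\bigr).
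\]
It projects nothing, has no equality join, and each stream takes part in exactly one inequality join on data.
Hence it satisfies all conditions of \cite[Theorem~2]{so}.
For $W\subseteq\{1,\dots,N\}$, let the history contain $S_1(-j,2j)$ and $S_2(j,2j+1)$ for $j\in W$.
Continue with $S_3(1-i,2N+2)$ and $S_4(i+1,2N+3)$.
A match needs indices $j,j'\in W$ with $i\le j\le j'\le i$, so an answer is emitted iff $i\in W$.
All $2^N$ histories must therefore lead to different states.
So the conditions of that theorem are not sufficient.
\end{example}

\begin{example}\label{ex:inc}
The query $\pi_\emptyset(\sigma_{I_1<I_2<I_3\,\wedge\,A_1<A_2<A_3}(S_1\times S_2\times S_3))$ violates condition C3 of \cite[Theorem~2]{so}, because $A_2$ is compared in both directions.
It is bm-computable by the usual method for increasing subsequences: keep the least $A_1$, and the least $A_2$ that came after a smaller $A_1$.
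\end{example}

\section{Duplicate Preserving Queries}
Some critical values are harmless because there can be only few of them.
The \emph{anchored} values of an instance form the least set that contains $\Gamma$ and, whenever it contains the timestamp of a fact, contains all values of that fact.
For example, a fact at time $0$ may name a later time, and at most $b$ facts can arrive at that time.

\begin{theorem}\label{thm:bag}
A duplicate preserving query $Q$ is bm-computable iff, in every legal instance with fewer than $k$ facts, every critical value is anchored.
If $Q$ is not bm-computable, it needs linear memory.
\end{theorem}

The criterion concerns finitely many types of instances and probes.
It refers to the union as a whole and so accounts for branches that complement each other.
For example, the three branches $\dot\pi_\emptyset(\sigma_P(S\times T))$ with $P$ equal to $S.A<T.B$, $S.A=T.B$, and $T.B<S.A$ together have no critical values.

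\begin{theorem}\label{thm:plainbag}
A plain duplicate preserving query is bm-computable iff both of the following hold:
\begin{enumerate}[P1:]
\item No join is exposed in any solution.
\item If a projected attribute of an infinite stream $S$ is exposed in some solution, then $T\preceq S$ for every infinite stream $T$.
\end{enumerate}
\end{theorem}

Condition P1 is needed because the number of partners of a future fact in an exposed join depends on all earlier values.
Condition P2 permits an unrestricted output value only if it is emitted at the moment it arrives.
The temporal order matters only through its greatest element.
Neither a tree shape nor distances in the dependency graph play any role.

\section{Duplicate Eliminating Queries}
If duplicates are eliminated, one critical value can supersede another, as a new minimum does in Example~\ref{ex:inc}.
The criterion must therefore detect critical values that can coexist in any number.

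A sequence $\rho_1,\dots,\rho_N$ of lists of the same shape is \emph{homogeneous} if all pairs $(\rho_i,\rho_j)$ with $i<j$ have the same type.

\begin{definition}
A \emph{rung} is a list $(E,p,x,x')$ of a legal instance $E$ with at most $2k$ facts, given in some order, a probe $p$, and two values.
A \emph{ladder} for $Q$ is a homogeneous sequence of $2k+1$ rungs $(E_i,p_i,x_i,x_i')$ such that
\begin{enumerate}[L1:]
\item the $x_i$ are pairwise distinct;
\item for each $h$, if the $h$-th facts of the $E_i$ all have the same timestamp, then they are all equal; and
\item $(p_{k+1},x'_{k+1})$ is a test for $x_{k+1}$ in the set union $E_1\cup\dots\cup E_{2k+1}$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:set}
A duplicate eliminating query $Q$ is bm-computable iff it has no ladder.
If $Q$ is not bm-computable, it needs linear memory.
\end{theorem}

By L3, the middle value stays critical next to $k$ rungs on either side.
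A match sees at most $k$ facts, so further rungs do not supersede it either.
Condition L2 keeps longer ladders legal.

\begin{theorem}\label{thm:plainset}
A plain duplicate eliminating query is bm-computable iff every solution satisfies all of the following:
\begin{enumerate}[E1:]
\item No projected attribute is exposed.
\item No equality join is exposed.
\item Let $S,S',T,T'$ be infinite streams with $S\preceq S'$, $T\not\preceq S'$, and $T'\not\preceq S'$, where $S=S'$ and $T=T'$ are allowed.
Let $e$ be an exposed inequality join between $S$ and $T$, and $e'$ one between $S'$ and $T'$.
Then the intervals of $e$ and $e'$ intersect, and $S$ holds the smaller side of $e$ iff $S'$ holds the smaller side of $e'$.
\end{enumerate}
\end{theorem}

For $S=S'$, condition E3 corresponds to the requirement of \cite{arasu} that a stream needs only one maximum or minimum.
With application time, the requirement applies jointly to any two streams whose arrival order is prescribed, and it counts only joins with streams that may arrive after both.
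The first change excludes Example~\ref{ex:set}, and the second admits Example~\ref{ex:inc}.

\section{Testing the Criteria}
In the next theorem the input consists of $Q$, its static relations, and $b$, with numbers in binary.
The class $\CeP$ consists of the problems that ask whether two $\#\mathsf P$ functions agree on the input.

\begin{theorem}\label{thm:complexity}
Deciding bm-computability is
\begin{enumerate}[(a)]
\item $\CeP$-complete for duplicate preserving queries,
\item $\Pi_2^p$-complete for duplicate eliminating queries, and
\item possible in polynomial time for queries of either kind that are known to be plain.
\end{enumerate}
\end{theorem}

\section{Related Work}
The closest work is that of Schiff and \"Oz\c{c}ep \cite{so}, from which we take the execution model and the problem.
It builds on Arasu and colleagues \cite{arasu}, who already separate constant from linear memory for conjunctive queries without application time.
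They also treat aggregation, which we do not.

The idea of identifying the values that a machine must retain comes from automata over infinite alphabets.
Our Lemmas~\ref{lem:support} and~\ref{lem:upper} adapt the Myhill--Nerode theorem of Benedikt, Ley, and Puppis \cite{blp} and the least supports of Boja\'nczyk, Klin, and Lasota \cite{bkl} to batches, outputs, and counters.
That theory does not decide whether the number of retained values is bounded.
In fact, determinisability of register automata is undecidable in general \cite{clp}.
What we add for SPJ queries are small witnesses for unboundedness and the gap between constant and linear growth.
Ladders use the classical method of extracting and stretching indiscernible sequences \cite{em}.

Berendsohn \cite{ber} studies the space needed to detect a permutation pattern in a stream and proves linear lower bounds for non-monotone patterns in sequences.
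Such a pattern is a particular duplicate eliminating query with self-joins.
Perlitz \cite{slim} bounds the state of individual streaming queries under data invariants by means of distinguishable prefixes.

\section{Conclusion and Future Work}
For streams that arrive in timestamp order in batches of bounded size, every union of SPJ queries needs either a constant or a linear number of memory units, and the two cases can be told apart effectively.
For plain queries the test is explicit and takes polynomial time.

We have not optimized the size of the synopsis as a function of the query; in the duplicate eliminating case our bound comes from Ramsey's theorem.
Negation, arithmetic on timestamps, and integrity constraints on the input are outside our results and are natural next steps.

\appendix
\section{Appendix: Proofs}
We begin with three lemmas that hold under both treatments of duplicates, and one on homogeneous sequences.

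Let $D$ be legal, and let $C(D)$ consist of $\Gamma$, $t(D)$, and the critical values of $D$.
A set $C$ with $\Gamma\cup\{t(D)\}\subseteq C\subseteq V(D)$ \emph{supports} $D$ if, for probes $p$ following $D$, the number $\Delta(D;p)$ depends only on the type of $p$ over $C$.
Clearly $V(D)$ supports $D$.
A \emph{gap} of $C$ is a maximal nonempty interval of $\DD$ disjoint from $C$.
Every gap is an open interval of rationals.

\begin{lemma}\label{lem:support}
Such a set $C$ supports $D$ iff $C\supseteq C(D)$.
\end{lemma}
\begin{proof}
If a critical value is missing from $C$, the two probes of its test have the same type over $C$, so $C$ does not support $D$.

Conversely, let $p,q$ follow $D$ and have the same type over $C(D)$.
Let $u_1<\dots<u_m$ and $v_1<\dots<v_m$ be their distinct values.
For each $i$, the values $u_i$ and $v_i$ are equal or lie in the same gap of $C(D)$.
Transform $p$ into $q$ by moving one value at a time.
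First move those with $u_i<v_i$, in decreasing order of $i$, and then those with $u_i>v_i$, in increasing order.
No move meets another value of the probe or an element of $C(D)$.
Hence all intermediate lists are probes following $D$.

Divide each move into steps whose closed intervals contain at most one element of $V(D)$, and only as an endpoint.
A step with no such element preserves the type over $V(D)$, and hence $\Delta$.
If a step with an endpoint $x\in V(D)$ changed $\Delta$, it would give a test for $x$, although $x\notin C(D)$.
So $\Delta(D;p)=\Delta(D;q)$.
\end{proof}

\begin{lemma}\label{lem:upper}
If the number of critical values of legal instances is bounded, then $Q$ is bm-computable.
\end{lemma}
\begin{proof}
At most $b|\Gamma|$ facts have a timestamp in $\Gamma$.
While these arrive, store them and evaluate $Q$ directly.
Afterwards keep a synopsis consisting of $C(D)$ and a table that gives $\Delta(D;p)$ for each type over $C(D)$ of probes following $D$.
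The table has boundedly many entries, each a number of size $O(n^k)$, so the synopsis takes a constant number of units.

For an instance $G$ of any size, $\Delta(D;G,\bar a)$ is determined by the numbers $\Delta(D;F,\bar a)$ with $F\subseteq G$ and $|F|\le k$.
If duplicates are eliminated, it is their maximum.
If they are preserved, it is
\[
\sum_{F\subseteq G,\ |F|\le k}\ \ \sum_{F_0\subseteq F}(-1)^{|F\setminus F_0|}\,\Delta(D;F_0,\bar a),
\]
where subsets are sets of occurrences.
Indeed, the inner sum counts the new matches that use exactly the occurrences $F$ of $G$.

Let a batch $B$ arrive, and let $C'$ consist of $C(D)$ and the values of $B$.
By the preceding paragraph, the table yields $\Delta(D;B,\bar a)$ from the type of $\bar a$ over $C'$.
If this number is positive, all entries of $\bar a$ lie in $C'$, since otherwise infinitely many tuples of that type would be answers.
So the output is found by running through the tuples over $C'$.

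For a probe $(F,\bar a)$ following $D+B$ we have
\[
\Delta(D+B;F,\bar a)=\Delta(D;B+F,\bar a)-\Delta(D;B,\bar a).
\]
The table yields the right side from the type of $(F,\bar a)$ over $C'$.
Thus $C'$ supports $D+B$, and we obtain a table for $D+B$ over $C'$.
Inspecting this table shows which subsets of $C'$ support $D+B$.
By Lemma~\ref{lem:support} the least one is $C(D+B)$, and we reduce the table to it.
The first synopsis is obtained by the same reduction from the table over $V(D)$, which is computed from the stored facts.
\end{proof}

\begin{lemma}\label{lem:lower}
Suppose that for all large $N$ there is a legal instance with $O(N)$ facts and $\Omega(N)$ critical values.
Then $Q$ needs linear memory.
\end{lemma}
\begin{proof}
For large $n$, take such an instance $D$ with at most $n-k$ facts and $\Omega(n)$ critical values.
Fix a test $(p_x,x')$ for each critical $x$, and let the constant $s$ bound the number of values in a probe.
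Draw an edge from $x$ to every other critical value that occurs in $p_x$.
All out-degrees are at most $s$, so every subgraph has a vertex of total degree at most $2s$, and the graph is $(2s+1)$-colorable.
Hence there is a set $W$ of $\Omega(n)$ critical values such that, for $x\in W$, the probe $p_x$ contains no element of $W\setminus\{x\}$.

Let $2\le m\le n$.
Lay out $V(D)$ on the integers in its order, keeping $\Gamma$ in place.
Give each $x\in W$ a window of $m$ consecutive positions and every other value one position.
Reserve $s$ further positions for each gap of $V(D)$.
All positions have absolute value $O(nm)$.

For $y\in\{1,\dots,m\}^W$, let $D_y$ be the copy of $D$ that places each $x\in W$ at position $y_x$ of its window.
Let $q_{x,z}$ be the copy of $p_x$ that places $x$ at position $z$ of its window, the other elements of $V(D)$ at their positions, and all remaining values, in order, at reserved positions of their gaps.
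By the choice of $W$, this probe does not depend on $y$.
If $z=y_x$, then $(D_y,q_{x,z})$ has the type of $(D,p_x)$.
If $z-y_x$ has the sign of $x'-x$, it has the type of $(D,p_x')$.
In both cases the facts of $q_{x,z}$ legally continue $D_y$, and the two cases require different numbers of copies of its output tuple.

Let $y_x\ne\tilde y_x$.
Take $z=\max(y_x,\tilde y_x)$ if $x'>x$ and $z=\min(y_x,\tilde y_x)$ otherwise.
Then $q_{x,z}$ distinguishes $D_y$ from $D_{\tilde y}$.
A deterministic algorithm therefore has at least $m^{|W|}$ states, and $m=n$ gives $\Omega(n\log n)$ bits.

For randomized algorithms take $m=2$.
Given the state after $D_y$ and any $x\in W$, one recovers $y_x$ with probability at least $2/3$ by continuing with $q_{x,2}$ if $x'>x$ and with $q_{x,1}$ otherwise.
A randomized message from which any requested one of $r$ bits can be recovered with probability $2/3$ has length $\Omega(r)$ \cite{knr}.
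This gives $\Omega(n)$ bits.
\end{proof}

\begin{lemma}\label{lem:hom}
Consider a homogeneous sequence of length at least three.
\begin{enumerate}[(a)]
\item Each position of the lists is constant or strictly monotone along the sequence.
A value at a non-constant position of one member occurs in no other member.
\item There are homogeneous sequences of every finite length with the same type of pairs.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first claim is immediate.
If $\rho_i[u]=\rho_j[v]$ with $i<j$, then $\rho_1[u]=\rho_3[v]=\rho_2[u]$.
If this holds with $i>j$, then $\rho_2[u]=\rho_1[v]=\rho_3[u]$.
In both cases position $u$ is constant.

(b) Take $\Gamma$ and formal symbols $\rho_i[u]$ for $i\le N$, and compare them as the type of pairs prescribes.
Any three symbols belong to at most three members and so are compared as in the given sequence.
We therefore obtain a total preorder.
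In it, every symbol between $\min\Gamma$ and $\max\Gamma$ is equivalent to an element of $\Gamma$.
Hence its quotient embeds into $\DD$ with $\Gamma$ fixed.
\end{proof}

\section{Proof of Theorem~\ref{thm:bag}}
\begin{proof}
Here $\Delta(D;F,\bar a)$ counts the matches in $D+F$ that have output $\bar a$ and use a fact of $F$.
Each of them uses fewer than $k$ facts of $D$.

\emph{Suppose that the criterion holds.}
Let $(p,x')$ be a test for $x$ in a legal instance $D$.
For $E\subseteq D$, let $w(E)$ be the number of matches counted by $\Delta(D;p)$ that use exactly the occurrences $E$ of $D$, minus the corresponding number for $p'$.
Then
\[
\Delta(E;p)-\Delta(E;p')=\sum_{E'\subseteq E}w(E')\qquad\text{for all }E\subseteq D.
\]
This is nonzero for $E=D$, so there is a minimal $E$ with $w(E)\ne0$.
It satisfies $|E|<k$ and $\Delta(E;p)\ne\Delta(E;p')$.
We have $x\in V(E)$, as otherwise $p$ and $p'$ would have the same type over $V(E)$.
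So $x$ is critical in $E$, and hence anchored in $E$.

Let $A_0=\Gamma$, and let $A_{i+1}$ consist of $A_i$ and the values of the facts of $D$ with a timestamp in $A_i$.
As $|E|<k$, every anchored value of $E$ lies in $A_k$.
If facts have at most $a$ values, legality gives $|A_{i+1}|\le(1+ab)|A_i|$.
Thus $D$ has at most $(1+ab)^k|\Gamma|$ critical values, and Lemma~\ref{lem:upper} applies.

\emph{Suppose that the criterion fails.}
Let $(p,x')$ be a test for a non-anchored value $x$ in a legal instance $E$.
Let $E_0$ consist of the facts of $E$ with an anchored timestamp and $E_1$ of the others.
All values of $E_0$ are anchored, so $x$ occurs in $E_1$.
Given $N$, choose a rational $\varepsilon>0$ such that $(N+1)\varepsilon$ is smaller than the distance between any two distinct values from $V(E)$ and $p$.
Let $\varphi_j$ add $j\varepsilon$ to each non-anchored value of $E$ and leave all other values unchanged.
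Put
\[
D_N=E_0+\varphi_1(E_1)+\dots+\varphi_N(E_1),\quad p_j=\varphi_j(p),\quad x_j=x+j\varepsilon,\quad x_j'=x_j\pm\varepsilon/2,
\]
with the sign of $x'-x$.
Different summands of $D_N$ share no timestamp, so $D_N$ is legal.
By the choice of $\varepsilon$, the probe $p_j$ follows $D_N$, and $(p_j,x_j')$ satisfies condition (i) of a test for $x_j$.
Let $p_j'$ be $p_j$ with $x_j$ replaced by $x_j'$.

Group the matches counted by $\Delta(D_N;p_j)$ and by $\Delta(D_N;p_j')$ according to the set of copies $\varphi_i(E_1)$, $i\ne j$, that they use.
Consider a set with $\alpha$ indices below $j$ and $\beta$ indices above $j$.
The joint type of these copies, $E_0$, $\varphi_j(E_1)$, $p_j$, and $x_j'$ depends only on $\alpha$ and $\beta$.
So does the contribution $\gamma_{\alpha\beta}$ of the set to the difference of the two counts.
Therefore
\[
\Delta(D_N;p_j)-\Delta(D_N;p_j')=g(j-1,N-j),\qquad
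g(u,v)=\sum_{\alpha+\beta<k}\gamma_{\alpha\beta}\binom u\alpha\binom v\beta .
\]
The polynomial $g$ is independent of $N$ and has degree less than $k$.
It is nonzero, since $g(0,0)=\Delta(E;p)-\Delta(E;p')$.
If $g$ vanishes on the whole line $u+v=N-1$, then $u+v-N+1$ divides $g$, which happens for fewer than $k$ values of $N$.
For every other $N$, it has fewer than $k$ zeros on that line, so more than $N-k$ of the $x_j$ are critical in $D_N$.
By Lemma~\ref{lem:lower}, $Q$ needs linear memory, and in particular it is not bm-computable.
\end{proof}

\section{Proof of Theorem~\ref{thm:plainbag}}
In a solution of a plain query, we may give the infinite streams distinct new timestamps that exceed all other values and follow any linear extension of $\preceq$.
The result is a solution with the same data and the same fixed values.
We call this \emph{retiming}.

\begin{proof}
\emph{Sufficiency.}
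Suppose that $Q$ is not bm-computable.
Theorem~\ref{thm:bag} gives a test $(p,x')$ for a non-anchored value $x$ in some $E$.
The facts of $p$ and $p'$ correspond one to one.
Hence some choice of tuples that includes a probe fact is a match $\nu$ with the prescribed output for one of the two probes, but not for the other.
Finite streams have timestamps in $\Gamma$ and are matched in $E$.
So the fixed values of $\nu$ are anchored in $E$, and the interval between $x$ and $x'$ is exposed in $\nu$.

Switching probes changes only comparisons between an occurrence of $x$ in $E$ and an occurrence of $x$ or $x'$ in the probe.
It changes no comparison of timestamps, since both probes follow $E$.
If a predicate of $P$ becomes false, it is therefore an exposed join, and P1 fails.
Otherwise the output ceases to agree with the tuple of the probe.
Then a projected attribute of a stream $S$ matched in $E$ has the value $x$ and is exposed.
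A stream $T$ matched in the probe has $T\not\preceq S$, so P2 fails.

\emph{Necessity.}
Suppose that $Q$ is bm-computable and a solution $\nu$ with output $\bar a$ violates P1 or P2.
Let $J$ be the exposed interval concerned.
For P1, retime $\nu$ and let $S$ be the earlier of the two joined streams.
For P2, retime $\nu$ so that the offending stream $S$ is not last.
Let $E$ contain the facts of $\nu$ up to and including that of $S$, and let $F$ contain the rest.
Then $|E|<k$ and $\Delta(E;F,\bar a)>0$.

The anchored values of $E$ are the fixed values of $\nu$.
By Theorem~\ref{thm:bag} and Lemma~\ref{lem:support}, these values together with $t(E)$ form a set $C$ that supports $E$.
The interval $J$ lies in a gap of $C$.
There are increasing bijections of $\DD$ that are the identity outside this gap and carry $J$ entirely to the left, or entirely to the right, of $J$.
Applying one of them to the probe $(F,\bar a)$ preserves its type over $C$.
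For P1, choose the direction that makes the join false.
For P2, either direction makes an entry of the probe's tuple differ from the projected value in $E$.
Each stream has only one fact, so $\Delta$ drops to $0$.
This contradicts the fact that $C$ supports $E$.
\end{proof}

\section{Proof of Theorem~\ref{thm:set}}
\begin{proof}
\emph{Suppose that $Q$ has a ladder.}
By Lemma~\ref{lem:hom}(b), for each $N\ge2k+1$ there is a homogeneous sequence of $N$ rungs with the same type of pairs.
Let $D_N$ be the set union of its instances $E_i$.

We check that $D_N$ is legal.
By Lemma~\ref{lem:hom}(a), a timestamp that occurs in two rungs occurs only at constant positions.
By L2, the facts carrying it then belong to every $E_i$.
So each batch of $D_N$ is contained in a single $E_i$, which is legal.

Let $k<i\le N-k$.
Rung $i$ together with any set of at most $k$ other rungs has the type of the middle rung of the ladder together with a suitable set of its other rungs, and conversely.
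The requirement that $p_i$ follows $D_N$ and condition (i) of a test can be checked against one other rung at a time, so they carry over from L3.
For $(F,\bar a)\in\{p_i,p_i'\}$, a witness for $\bar a\in Q(D_N)$ or for $\bar a\in Q(D_N+F)$ uses at most $k$ other rungs.
These four statements thus have the same truth values as for the middle rung of the ladder, and condition (ii) carries over too.
By L1, $D_N$ has at least $N-2k$ critical values.
It has at most $2kN$ facts, so $Q$ needs linear memory by Lemma~\ref{lem:lower}.

\emph{Suppose that $Q$ is not bm-computable.}
By Lemma~\ref{lem:upper}, there are legal instances $D$ with arbitrarily many critical values.
For each critical $x$, fix a test $(p,x')$ and select a set $E\subseteq D$ as follows.
For each $(F,\bar a)\in\{p,p'\}$, if $\bar a\in Q(D)$, include the facts of one match that shows this.
Otherwise, if $\bar a\in Q(D+F)$, include the facts from $D$ of one match that shows this.
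Then $|E|\le2k$, and
\begin{equation}\label{eq:between}
\Delta(D';p)=\Delta(D;p)\ne\Delta(D;p')=\Delta(D';p')\qquad\text{whenever }E\subseteq D'\subseteq D.
\end{equation}
Taking $D'=E$ shows that $x\in V(E)$.

Enumerate the rungs $(E,p,x,x')$ and color each pair by its shape and type.
The number of colors depends only on $Q$.
If $D$ has enough critical values, Ramsey's theorem gives a homogeneous subsequence of length $\max(2k+1,b+1)$.
It satisfies L1.
It satisfies L2, because otherwise Lemma~\ref{lem:hom}(a) would give $b+1$ distinct facts of $D$ with one timestamp.
Its first $2k+1$ rungs inherit L1 and L2 and satisfy L3 by \eqref{eq:between}.
They form a ladder.
\end{proof}

\section{Proof of Theorem~\ref{thm:plainset}}
\begin{proof}
\emph{Necessity.}
Let an integer solution $\nu$ violate one of the conditions.
Given $N$, put $\varepsilon=1/(4N)$.
In each case below we make $N$ copies of the facts of $\nu$ from infinite streams, changing data slightly while preserving their order and all fixed values.
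We also choose a $\preceq$-downward closed set $\mathcal H$ of infinite streams.
For $W\subseteq\{1,\dots,N\}$, the history $D_W$ consists of the facts of $\nu$ from finite streams, followed by the $\mathcal H$-facts of the copies $j\in W$.
These are retimed so that copy $j$ lies in the $j$-th of $N$ consecutive time slots.
We give a continuation, retimed to lie after all slots and depending only on $i$, whose output reveals whether $i\in W$.
The construction uses $O(N)$ values and forces $2^N$ states, so $Q$ is not bm-computable.

If E1 fails at the value $x$, copy $j$ replaces $x$ by $x+j\varepsilon$, and $\mathcal H$ contains all infinite streams.
The continuation is the whole of copy $i$.
The output tuple of that copy is newly emitted iff $i\notin W$.

If E2 fails at the value $x$, use the same copies.
Name the joined streams $S,T$ so that $T\not\preceq S$, and let $\mathcal H$ contain the streams $\preceq S$.
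The continuation is the part of copy $i$ outside $\mathcal H$.
An answer is emitted iff $i\in W$.

If E3 fails, let $\mathcal H$ contain the streams $\preceq S'$, so that $T,T'\notin\mathcal H$.
Give $e$ the sign $+$ if $S$ holds its larger side and $-$ otherwise.
Give $e'$ the sign $+$ if $S'$ holds its smaller side and $-$ otherwise.
As E3 fails, the signs agree or the two intervals are disjoint.
So each component $[\alpha,\beta]$ of the union of the intervals has a well-defined sign.
Copy $j$ maps each $z\in[\alpha,\beta]$ to $\alpha\pm j\varepsilon+\delta(z-\alpha)$ with that sign, where $\delta$ is rational and $0<\delta(\beta-\alpha)<\varepsilon$.
The continuation is again the part of copy $i$ outside $\mathcal H$.
There is no answer before the continuation, and there is one after it if $i\in W$.
Conversely, let a match take $S$ from copy $j$ and $S'$ from copy $j'$.
Then $e$ forces $i\le j$, the relation $S\preceq S'$ forces $j\le j'$, and $e'$ forces $j'\le i$.
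Hence $i=j\in W$.

\medskip
\emph{Sufficiency.}
Suppose that E1--E3 hold and $Q$ is not bm-computable.
We find three matches that cannot be mixed and derive a violation of E3 from them.

\emph{Step 1: three matches.}
By Lemma~\ref{lem:upper}, there are legal instances $D$ with arbitrarily many critical values.
Disregard the boundedly many that occur in facts with a timestamp in $\Gamma$.
Let $(p,x')$ be a test for a remaining value $x$.
One of $p,p'$, say $(F,\bar a)$, has $\Delta=1$.
Let $\mu$ be a match in $D+F$ with output $\bar a$.
By E1, the entries of $\bar a$ are fixed values of $\mu$, so they differ from $x$ and $x'$.
The other probe is therefore $(F^*,\bar a)$ with the same tuple $\bar a$.
It has $\Delta=0$, and $\bar a\notin Q(D)$, so $\bar a\notin Q(D+F^*)$.
It follows that
\begin{equation}\label{eq:uses}
\text{every match in $D+F$ with output $\bar a$ uses a fact of $D$ that contains $x$,}
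\end{equation}
since otherwise replacing $F$ by $F^*$ would preserve the type of the match.

By the pigeonhole principle and Ramsey's theorem, we can choose three such values for which $(x_i,\mu_i)_{i=1,2,3}$ is homogeneous, the $\mu_i$ agree on all static relations and finite streams, and the same set $\mathcal H$ of infinite streams is matched in $D$.
Let $F_2$ be the instance $F$ belonging to $x_2$.
An attribute that takes a fixed value is constant along the sequence.
In particular, the three outputs are equal.
By Lemma~\ref{lem:hom}(a), $x_2$ occurs in neither $\mu_1$ nor $\mu_3$.

Let $h$ assign $1$ or $3$ to each stream in $\mathcal H$ and $2$ to every other infinite stream.
Take the fact of each infinite stream $S$ from $\mu_{h(S)}$, and keep the common remaining tuples.
This \emph{mixture} lies in $D+F_2$, has the common output, and takes no fact containing $x_2$ from $D$.
By \eqref{eq:uses}, every mixture violates $P$.

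\emph{Step 2: a path of obstructions.}
A predicate within one stream, or with a side that is constant along the sequence, holds in every mixture.
By E2, this includes all equality joins.
So a violated predicate has the form $X<Y$ and connects two infinite streams.
It is a join or a \emph{time predicate}, that is, a comparison of their timestamps.
Call a predicate of this form \emph{rising} if $\mu_j(X)\ge\mu_i(Y)$ for $i<j$, and \emph{falling} if $\mu_i(X)\ge\mu_j(Y)$ for $i<j$.
For a rising predicate draw an arc from the stream of $X$ to that of $Y$.
For a falling predicate draw the opposite arc.
If a mixture violates $P$, then $h$ strictly decreases along some arc.

From now on, intervals are taken in $\mu_2$.
If an attribute or an element of $\Gamma$, say $Z$, has its value in the interval of a rising predicate $X<Y$, then homogeneity gives
\[
\mu_1(Z)\le\mu_1(Y)\le\mu_2(X)<\mu_2(Y)\le\mu_3(X)\le\mu_3(Z).
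\]
So $Z$ increases along the sequence.
In the interval of a falling predicate, $Z$ decreases by symmetry.
Fixed values are constant, and two intersecting intervals both contain an endpoint of one of them.
Hence
\begin{equation}\label{eq:disjoint}
\text{all arcs are exposed, and rising intervals are disjoint from falling intervals.}
\end{equation}

Let $h$ be $3$ on the streams of $\mathcal H$ that are reachable along arcs from outside $\mathcal H$, and $1$ on the rest of $\mathcal H$.
An arc along which $h$ decreases must lead from a reachable stream of $\mathcal H$ to a stream outside $\mathcal H$.
So there is a path
\[
S_0\to S_1\to\dots\to S_m\to S_{m+1},\qquad m\ge1,
\]
whose inner streams $S_1,\dots,S_m$ are distinct and lie in $\mathcal H$, and whose ends lie outside $\mathcal H$.
In all three matches, the timestamps in $\mathcal H$ are at most $t(D)$ and those of the other infinite streams exceed $t(D)$.
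Consequently, the first and last arcs are joins, and neither end is $\preceq$ an inner stream.
Call any path with these two properties and with $m\ge1$ distinct inner streams a \emph{detour}.

\emph{Step 3: shortening.}
Take a shortest detour.
We claim that $S_1$ and $S_m$ are comparable under $\preceq$.

Let $S_r$ be $\preceq$-maximal among the inner streams.
If the arc between $S_r$ and an inner neighbor were a join, the part of the path on that neighbor's side would be a shorter detour with $S_r$ as an end.
So every such arc is a time predicate whose larger side is the timestamp of $S_r$.
It is rising if it enters $S_r$ and falling if it leaves $S_r$.
By \eqref{eq:disjoint}, these cannot both occur.
Thus $r\in\{1,m\}$.

Suppose that $S_1$ and $S_m$ are incomparable.
Then $m\ge2$ and both are maximal.
Let $\tau_r$ be the timestamp of $S_r$ in $\mu_2$.
By the preceding paragraph, $\tau_1$ lies in a falling interval and $\tau_m$ in a rising one, so $\tau_1\ne\tau_m$.

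If $\tau_1>\tau_m$, let $r<m$ be the last inner index with $\tau_r>\tau_m$.
Were $S_r\to S_{r+1}$ a time predicate, it would be falling and its interval would contain $\tau_m$, contrary to \eqref{eq:disjoint}.
So it is a join.
Since $S_r$ is later than $S_{r+1},\dots,S_m$, the path $S_r\to\dots\to S_{m+1}$ is a shorter detour.

If $\tau_1<\tau_m$, let $r>1$ be the first inner index with $\tau_r>\tau_1$.
Were $S_{r-1}\to S_r$ a time predicate, it would be rising and its interval would contain $\tau_1$.
So it is a join, and $S_0\to\dots\to S_r$ is a shorter detour.
Both cases are contradictions, which proves the claim.

Write $\{S,S'\}=\{S_1,S_m\}$ with $S\preceq S'$.
The first and last arcs are exposed joins that connect these streams with streams not $\preceq S'$.
If one arc is rising and the other falling, their intervals are disjoint.
If they are of the same kind, then one of $S_1,S_m$ holds the larger side of its join and the other the smaller side, because the first arc enters $S_1$ and the last arc leaves $S_m$.
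Either way, $\mu_2$ violates E3.
\end{proof}

\section{Proof of Theorem~\ref{thm:complexity}}
For part (c) we need a syntactic description of exposure.
Let $G$ be a nonempty set of data attributes of infinite streams in a plain query.
Call $G$ \emph{high} if none of its members is upper-bounded and \emph{low} if none is lower-bounded.
Call it \emph{clear} if no attribute $Z$ of a finite stream satisfies $X\le_P Z\le_P Y$ with $X,Y\in G$.
The \emph{span} of $G$ in a solution is the least interval containing its values.

\begin{lemma}\label{lem:expose}
\begin{enumerate}[(a)]
\item The span of $G$ is exposed in some solution iff $G$ is clear and is high or low.
\item Some solution exposes the spans of $G$ and $G'$, with the first entirely below the second, iff the following hold: both sets are clear; no member of $G'$ is $\le_P$ a member of $G$; and both are high, both are low, or $G$ is low and $G'$ is high.
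\end{enumerate}
\end{lemma}
\begin{proof}
An exposed span lies above or below $\Gamma$ and contains the value of every attribute that is between two members of the set under $\le_P$.
This gives necessity in both parts.

For sufficiency, start from any solution and let $G$ be high and clear.
Add a large integer to all attributes that are $\ge_P$ a member of $G$.
Then add a still larger integer to those among them that are not $\le_P$ a member of $G$.
Both sets are upward closed and contain no upper-bounded attribute, so the result is a solution.
The span of $G$ now lies above $\Gamma$, and the only attributes with values in it are between two members of $G$ under $\le_P$.
So it is exposed.
We call this \emph{raising} $G$.
\emph{Lowering} a low and clear set is symmetric.
This proves (a).

For (b), raise $G$ and then $G'$ if both are high.
Lower $G'$ and then $G$ if both are low.
Otherwise raise $G'$ and then lower $G$.
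Use much larger integers in the second operation.
By the condition on $\le_P$, it moves no member of the set treated first, and the attributes it moves end up beyond the span of that set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
A witness against the criterion of Theorem~\ref{thm:bag} or~\ref{thm:set} has polynomially many values.
These can be taken to be integers of polynomial bit length.
All requirements on a witness, except $\Delta(\cdot\,;p)\ne\Delta(\cdot\,;p')$, can be checked in polynomial time.

For the reductions we encode a 3-CNF formula by static relations.
Use a copy of $\{0,1\}$ for each variable and the relation of satisfying triples for each clause, and join them by equalities.
The matches correspond bijectively to the satisfying assignments.
Both reductions use $b=1$ and an empty project list.

(a) The function $\Delta(E;p)$ is in $\#\mathsf P$.
Sum $(\Delta(E;p)-\Delta(E;p'))^2$ over all candidate witnesses of polynomial length that meet the other requirements.
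The class $\mathsf{GapP}$ of differences of $\#\mathsf P$ functions is closed under products of two functions and under sums over all strings of polynomial length \cite{ffk}.
So the sum is in $\mathsf{GapP}$.
By Theorem~\ref{thm:bag} it is zero iff $Q$ is bm-computable, which proves membership in $\CeP$.

By the parsimonious Cook--Levin reduction, it is $\CeP$-hard to decide whether two 3-CNF formulas have equal numbers $m_1,m_2$ of satisfying assignments.
Take streams $S(A,I)$ and $T(B,J)$.
The first branch is the product of the encoding of the first formula with $\sigma_{A<B}(S\times T)$.
The second is the product of the encoding of the second formula with $\sigma_{B\le A}(S\times T)$.
If $m_1=m_2$, the number of answers is $m_1|S||T|$, and two counters suffice.
Otherwise choose $\max\Gamma<\tau<\tau'<x$ and let $E=\{S(x,\tau)\}$.
The probe with the fact $T(x,\tau')$ has $\Delta=m_2$, and increasing $x$ in the probe gives $\Delta=m_1$.
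So $x$ is critical and not anchored in $E$, and $Q$ is not bm-computable.

(b) A ladder can be guessed and then verified with four calls to an $\mathsf{NP}$ oracle.
By Theorem~\ref{thm:set}, bm-computability is in $\Pi_2^p$.

Truth of $\forall\bar u\,\exists\bar v\,\phi(\bar u,\bar v)$ with $\phi$ in 3-CNF is $\Pi_2^p$-hard \cite{stock}.
Take $S,T$ as above and a stream $U$ with one data attribute for each variable in $\bar u$.
Both branches restrict these attributes to $\{0,1\}$.
The first branch joins $U$ with the encoding of $\phi$ on $\bar u$.
The second is the product of $U$ with $\sigma_{A=B}(S\times T)$.
If the formula is true, the union has an answer iff a $U$-fact with Boolean data has arrived, and one bit suffices.
If it is false, begin the input with a $U$-fact for which no $\bar v$ satisfies $\phi$, and continue with $S$-facts whose data form a set $W\subseteq\{1,\dots,N\}$.
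A further $T$-fact with $B=i$ produces an answer iff $i\in W$.
This forces $2^N$ states, so $Q$ is not bm-computable.

(c) The relation $\le_P$ is graph reachability.
Lemma~\ref{lem:expose}(a) decides P1, P2, E1, and E2 in polynomial time.
For E3, run through all choices of $S,S',T,T',e,e'$.
If two exposed intervals intersect, their union is an exposed interval.
So a choice violates E3 in some solution iff either $e$ and $e'$ can be exposed with disjoint intervals, or $S$ and $S'$ hold different sides and the span of all attributes of $e$ and $e'$ can be exposed.
Lemma~\ref{lem:expose} decides both alternatives in polynomial time.
\end{proof}
\end{document}
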